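# Polylogarithmic Iteration Bounds in Fixed Dimension for the Relaxed Cutting Plane Method with Random Cut Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed cutting plane method for quadratic semi-infinite programming solves each subproblem inexactly and adds some constraint violated by more than a threshold $\delta$. Fang, Lin and Wu observed that it pays to search for this constraint in random order. We prove that the worst-case gain is exponential. Take a feasible problem with a positive definite Hessian and a fixed number $n$ of variables, keep all cuts, and compute subproblem solutions to within distance $\delta/4$. Then a random scan of $N$ grid points needs $O(\log^{3n}(N/\delta))$ iterations in expectation, whereas an ascending scan can need $\Omega(1/\delta)$. No nondegeneracy or Slater condition is required. The proof also gives polylogarithmic bounds for coarse-to-fine random scans, and for sampling grid points by any fixed nondecreasing function of the violation. Semidefinite Hessians are covered after a small regularization. Examples show that the exponent must grow linearly with $n$, and that dropping inactive constraints can force $\Omega(1/\delta)$ iterations under every selection rule.

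# 1 Introduction

We study the convex quadratic semi-infinite program

$$(QSIP)\qquad \begin{aligned}\min\ \ &F(x)=c^Tx+\tfrac12x^TQx\\ \text{s.t.}\ \ &v(x,t):=g(t)-a(t)^Tx\le 0,\quad t\in T,\\ &x\in X.\end{aligned}$$

Here $Q$ is symmetric positive semidefinite, $T$ is a compact metric space (possibly finite), and $a:T\to\mathbb R^n$ and $g:T\to\mathbb R$ are continuous. The constraints are scaled so that $\|a(t)\|\le1$. The set $X$ is closed and convex. Typically it is the nonnegative orthant, intersected with any constraints imposed at the start.

The cutting plane method [8] minimizes $F$ subject to finitely many constraints, adds a most violated one, and repeats. Fang, Lin and Wu [3] combined three ways of making an iteration cheaper:

(a) solving the subproblem inexactly;

(b) accepting any constraint violated by more than $\delta$, as in Hu [7];

(c) dropping constraints whose multipliers vanish.

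They proved finite termination under boundedness and nondegeneracy assumptions, and tested (a) and (b) with all cuts kept. Relaxation (b) sometimes doubled the number of iterations when grid points were scanned in ascending order. This loss largely disappeared when the order was random [3, Tables 1 and 2]. Their analysis does not distinguish between the two orders. It leaves open which combinations of relaxations keep the number of iterations small.

Finite termination was later extended to convex problems by Zhang, Wu and López [15]. The general iteration bounds that we know are polynomial in $1/\delta$. A packing argument gives $O(\delta^{-n})$ [10], and strong convexity gives $O(\delta^{-2})$. Oustry and Cerulli [11] prove an $O(1/k)$ rate for strongly convex objectives when each cut attains a fixed fraction of the largest violation. Linear rates are known for certain exchange methods under nondegeneracy assumptions [4]. Other algorithms, such as Clarkson's reweighting method [2] and Vaidya's volumetric method [13], have logarithmic iteration bounds, but they generate different iterates. Random cut generation has also been analyzed within first-order methods [14].

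The closest results on random selection concern linear programming with threshold zero. Gärtner, Solymosi, Tschirschnitz, Valtr and Welzl [5] proved that pivoting on a random violated constraint takes $\Theta(\log^2N)$ expected steps in the worst case, for a planar process with $N$ constraints. Milatz [9] proved the lower bound $\Omega(\log^nN)$ in dimension $n$. The planar upper bound uses the fact that every later basis contains a constraint that was eligible at the current iterate. This fact fails for a positive threshold, since the constraint in question may be violated by less than $\delta$.

We obtain the following bounds for fixed $n$ and positive definite $Q$. The parameter $\Gamma$, defined in (1), is $O(1/\delta)$ for a fixed problem. The upper bounds hold in expectation and allow errors of norm $\delta/4$ in the subproblem solutions.

| Choice of a $\delta$-violated constraint | Cuts kept | Number of cuts |
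|---|---|---|
| random scan of $N$ points | all | $O(\log^{3n}(N\Gamma))$ |
| random scans of $q$ grids of size at most $N$, then global search | all | $O((q\log(N\Gamma)+\log^2\Gamma)^{3n})$ |
| sampling $N$ points by a fixed nondecreasing function of the violation | all | $O((\log\Gamma\,\log(N\Gamma))^{3n})$ |
| ascending scan | all | $\Omega(1/\delta)$ in the worst case |
| any rule, $n=6$ | active ones | $\Omega(1/\delta)$ in the worst case |

The second row describes the randomized search used in [3].

Section 2 proves one iteration bound for all selection rules that satisfy a balance inequality. Section 3 verifies this inequality for the three random rules and treats singular $Q$. Section 4 gives the lower bounds, and Section 5 contains concluding remarks.

# 2 Relaxation Scheme and Iteration Bound

Until Theorem 3.3, we assume that $(QSIP)$ is feasible and that $Q\succeq\lambda I$ with $\lambda>0$. Let $x^*$ be the solution and $F^*$ its value. Fix $\delta>0$ and a number $R$ with $F^*-\min_XF\le\lambda R^2/2$. Put

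$$\Gamma=2+R/\delta,\qquad M=2\Gamma^2.\tag{1}$$

**Relaxed Cutting Plane Scheme**

Step 0: Set $k=1$.

Step 1: Let $x^k$ minimize $F$ over $X$ subject to $v(x,t_j)\le0$ for $j<k$. Compute any $\tilde x^k$ with $\|\tilde x^k-x^k\|\le\delta/4$. Put
$$v_k(t)=v(\tilde x^k,t),\qquad S_k=\{t\in T:v_k(t)>\delta\}.$$

Step 2: If $S_k$ is empty, or a stopping test of the selection rule is met, output $\tilde x^k$. Otherwise the rule specifies a probability measure $p_k$ on $S_k$. Draw $t_k$ from $p_k$.

Step 3: Increase $k$ by one and return to Step 1.

The point $\tilde x^k$ need not be feasible for the subproblem, and it may depend on the past in any measurable way. A feasible point with duality gap at most $\lambda\delta^2/32$ is accurate enough.

Write $F_k=F(x^k)$, $w_k(x)=v(x,t_k)$ and $e_k=v_k(t_k)>\delta$. Then

$$w_k(x^k)\ge\tfrac34e_k,\qquad w_k(x^l)\le0\quad(l>k).\tag{2}$$

Every $x$ feasible for the $k$th subproblem satisfies $F(x)-F_k\ge\frac\lambda2\|x-x^k\|^2$. Consequently,

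$$\|x^l-x^k\|\le R,\qquad\|x^*-x^k\|\le R,\qquad v_k(t)\le\Gamma\delta,\qquad F_{k+1}-F_k\ge\tfrac9{32}\lambda\delta^2.\tag{3}$$

In particular, every run makes at most $16R^2/(9\delta^2)\le M$ cuts.

We call a selection rule **$\Theta$-balanced** if there are numbers $\tau_k\in[1,\Theta]$, each determined before $t_k$ is drawn, such that

$$\tau_s\,p_k\big(\{t:v_s(t)>4v_k(t)\}\big)\le\tau_k\Big(p_s(S_k)+\frac1M\Big)\tag{4}$$

whenever cuts are made at steps $s<k$. The event on the left says that the new cut was much deeper at step $s$. The probability on the right is the chance that step $s$ had of drawing a constraint now eligible. The numbers $\tau_k$ are used only in the analysis. Set

$$\Lambda=\lceil\log_2(4n\Gamma\Theta)\rceil,$$

so that $\Lambda\ge3$ and $\log_2(M\Theta)\le2\Lambda-3$.

The proof has two parts. A deterministic argument shows that the progress in $F$ grows geometrically whenever the recent cuts were not much deeper at a suitable earlier iterate. A probabilistic argument shows that balanced rules usually provide such an iterate.

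Say that cut $j$ is **loose** at $x$ if $w_j(x)\le-e_j/(4n)$. Our first lemma is a version of the eluder dimension bound for linear functions [12]. Its proof uses the maximal determinant argument familiar from barycentric spanners [1].

**Lemma 2.1** *Let $j_1<\dots<j_m$ be cuts such that $j_p$ is not loose at $x^{j_q}$ whenever $p<q$. Then $m\le n\Lambda+1$.*

**Proof**: Put $z_p=x^{j_p}-x^{j_m}$. Let $V_p$ consist of $z_p,\dots,z_m$ and the $n$ coordinate vectors of length $\delta/(4n)$. Let $d_p$ be the largest absolute determinant of $n$ vectors from $V_p$. Then $d_m=(\delta/(4n))^n$, and $d_1\le(\Gamma\delta)^n$ by (3) and Hadamard's inequality.

Fix $p<m$, and let $\ell$ be the linear part of $w_{j_p}$. By (2) and the hypothesis,
$$|\ell|\le\frac{e_{j_p}}{4n}\ \text{ on }V_{p+1},\qquad \ell(z_p)\ge\frac34e_{j_p}.$$
Expand $z_p$ in a basis attaining $d_{p+1}$. Some coefficient has absolute value at least $3$. Replacing the corresponding vector by $z_p$ gives $d_p\ge3d_{p+1}$. Hence $3^{m-1}\le(4n\Gamma)^n$. $\square$

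For each cut $k$ there is a set $B_k\subset\{1,\dots,k\}$ with $|B_k|\le n$ such that

$$x\in X,\quad w_j(x)\le0\ \ (j\in B_k)\quad\Longrightarrow\quad F(x)\ge F_{k+1}.\tag{5}$$

To see this, apply Helly's theorem to the $k$ half-spaces and the convex set $\{x\in X:F(x)<F_{k+1}\}$. At most $n+1$ of these sets already have empty intersection. The last set must be among them, because the half-spaces have a common point. Since $F_k<F_{k+1}$, we also have $k\in B_k$.

Consider the first $K$ cuts of a run. Let $P\subset\{1,\dots,K\}$ be an interval, divided into consecutive subintervals that we call its children.

- A child $I$ is **exposed** if $B_k\cap P\subset I$ for some $k\in I$.
- A **witness** for a child $I$ is a step $s\in P$, $s<\min I$, such that $v_s(t_j)\le4e_j$ for all $j\in I$.

**Lemma 2.2** *Let $\mathcal F$ be a family of exposed children of $P$. Suppose that each has a witness that precedes all members of $\mathcal F$. Then $|\mathcal F|\le68n^3\Lambda^2$.*

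**Proof**: For $I\in\mathcal F$, fix such a witness $s(I)$ and an index $k(I)\in I$ with $B_{k(I)}\cap P\subset I$. Let $r(I)$ be the least $r\le K+1$ such that each cut in $I$ is loose at some $x^l$ with $\max I<l\le r$. Put $r(I)=\infty$ if there is no such $r$. Associate with $I$ the interval
$$J(I)=[k(I)+1,\ r(I)].$$

We first bound the overlap of these intervals. Suppose that $J(I_1),\dots,J(I_m)$ have a common point, where $I_1<\dots<I_m$. For $p<m$ we have $r(I_p)>\min I_m$. So some cut $j_p\in I_p$ is loose at no $x^l$ with $\max I_p<l\le\min I_m$. Lemma 2.1 applies to $j_1,\dots,j_{m-1}$ and gives $m\le n\Lambda+2\le2n\Lambda$.

Coloring the intervals greedily in order of their left endpoints now splits $\mathcal F$ into at most $2n\Lambda$ subfamilies, each with pairwise disjoint intervals. It suffices to show that such a subfamily has at most $34n^2\Lambda$ members.

Put $\eta=1/(17n^2)$. Fix $I$ with $r=r(I)<\infty$, and write $k=k(I)$ and $s=s(I)$. We claim that

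$$F_r-F_{k+1}\ge\eta\,(F_{k+1}-F_s).\tag{6}$$

For each $j\in B_k\cap I$, choose a point $x^l$, $\max I<l\le r$, at which $j$ is loose. Let $z$ be the average of the chosen points. There are between $1$ and $n$ of them, and each satisfies all cuts in $B_k$. Thus $F(z)\le F_r$, and for $j\in B_k\cap I$,
$$w_j(z)\le-\frac{e_j}{4n^2},\qquad w_j(x^s)\le4e_j+\frac\delta4\le\frac{17}4e_j .$$
Every other $j\in B_k$ satisfies $j<\min P\le s$, so that $w_j(z)\le0$ and $w_j(x^s)\le0$. Hence the point $(z+\eta x^s)/(1+\eta)\in X$ satisfies all cuts in $B_k$. By (5) and convexity, $(1+\eta)F_{k+1}\le F_r+\eta F_s$. This is (6).

Finally, let $I_1<\dots<I_m$ have disjoint intervals, and put $u_p=F_{k(I_p)+1}-F_{k(I_1)}$. For $p<m$ we have $r(I_p)\le k(I_{p+1})$ and $s(I_p)<k(I_1)$. Therefore (6) gives $u_{p+1}\ge(1+\eta)u_p$. Since $u_1\ge9\lambda\delta^2/32$ and $u_m\le\lambda R^2/2$, we get $(1+\eta)^{m-1}\le M$. Using $\log_2(1+\eta)\ge\eta$, we conclude that
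$$m\le1+17n^2\log_2M\le34n^2\Lambda.\qquad\square$$

The next lemma is a sequential form of the $\varepsilon$-net argument [6]. It holds for every selection rule. Put
$$h_k=\sum_{s<k}p_s(S_k).$$

**Lemma 2.3** *With probability at least $3/4$, we have $h_k\le2n\Lambda$ throughout the run.*

**Proof**: Choose a $\delta/4$-net of the ball of radius $R$ about $x^*$, with at most $(1+8R/\delta)^n\le2^{n(\Lambda+1)}$ points. For a net point $y$, put $A_y=\{t:v(y,t)>\delta/2\}$. Since $(1-p)e^p\le1$, the sequence
$$\exp\Big(\sum_{s<k}p_s(A_y)\Big)\,\mathbf 1\{t_s\notin A_y\text{ for all }s<k\},$$
held constant after termination, is a nonnegative supermartingale starting at $1$. By the maximal inequality and a union bound, the probability that one of these sequences ever exceeds $e^{2n\Lambda}$ is at most $2^{n(\Lambda+1)}e^{-2n\Lambda}\le1/4$.

Suppose that none does. Given $k$, choose $y$ within $\delta/4$ of $x^k$. Then $\|y-\tilde x^k\|\le\delta/2$, so $S_k\subset A_y$. For $s<k$, (2) gives $v(y,t_s)\le\delta/4$, so $t_s\notin A_y$. Therefore $h_k\le\sum_{s<k}p_s(A_y)\le2n\Lambda$. $\square$

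**Theorem 2.4** *Suppose that $(QSIP)$ is feasible, $Q\succeq\lambda I$ with $\lambda>0$, and the selection rule is $\Theta$-balanced. Put*
$$K=(700\,n^4\Lambda^3)^n.$$
*For each integer $m\ge1$, the scheme makes at least $mK$ cuts with probability at most $2^{-m}$. The expected number of cuts is at most $2K$.*

**Proof**: It suffices to treat $m=1$. Indeed, we can condition on the first $mK$ cuts and absorb them into $X$. The rest of the run then satisfies the hypotheses with the same $R$, $M$ and $\Theta$. We may also assume $K\le M$, since otherwise $K$ cuts never occur.

Put $b=700n^4\Lambda^3$. For $i=0,\dots,n$, divide $\{1,\dots,K\}$ into consecutive blocks of length $b^i$, called blocks of level $i$. A block of positive level has $b$ children. Let $\mathcal E$ be the event that $K$ cuts are made and $h_k\le2n\Lambda$ for all $k\le K$. By Lemma 2.3, we need only show that $\Pr(\mathcal E)\le1/4$.

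For a cut $k$ and a block $I$, define
$$U_k=\sum_{s<k}\tau_s\,\mathbf 1\{v_s(t_k)>4e_k\},\qquad U(I)=\sum_{k\in I}U_k,\qquad\tau(I)=\sum_{k\in I}\tau_k .$$
Put $A=48n^2\Lambda^2$. Call $I$ *heavy* if $U(I)>A\tau(I)$, and *light* otherwise.

*Heavy blocks are unlikely.* Sum (4) over $s<k$. Conditionally on everything that precedes the draw of $t_k$, the mean of $U_k$ is at most $\tau_k(h_k+1)$. Since $h_k$ is known before that draw, the conditional mean of $U_k'=U_k\mathbf 1\{h_k\le2n\Lambda\}$ is at most $3n\Lambda\tau_k$.

For $k\in I$, put $\sigma_k=\sum_{j\in I,\,j\le k}\tau_j$. This number is also known before the draw, and it lies in $[1,M\Theta]$. With sums restricted to cuts that are actually made,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{U(I)}{\tau(I)}\Big]\le\mathbb E\sum_{k\in I}\frac{U'_k}{\sigma_k}\le3n\Lambda\,\mathbb E\sum_{k\in I}\frac{\tau_k}{\sigma_k}\le3n\Lambda\big(1+\ln(M\Theta)\big)\le6n\Lambda^2 .$$
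Thus $\Pr(\mathcal E\text{ and }I\text{ heavy})\le1/(8n)$. On $\mathcal E$, let $\rho$ be the fraction of indices that lie in a heavy block of some level $0,\dots,n-1$. Summing over these levels gives

$$\mathbb E[\rho\,\mathbf 1_{\mathcal E}]\le\tfrac18.\tag{7}$$

*Few light blocks are exposed.* Work on $\mathcal E$, and fix a block $P$ of positive level. Give each child $I$ the label $\lfloor\log_2\tau(I)\rfloor$. There are at most $2\Lambda$ labels.

Let $I$ be a light child that is not among the first $2A$ children with its label. Those first $2A$ children have total $\tau$-weight greater than $A\tau(I)\ge U(I)$. On the other hand, the steps of $P$ before $I$ that are not witnesses for $I$ have total $\tau$-weight at most $U(I)$. So $I$ has a witness in one of those first $2A$ children.

Lemma 2.2 therefore applies to the exposed light children with a given label, apart from those among the first $2A$. The number of exposed light children of $P$ is at most
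$$2\Lambda\,(2A+68n^3\Lambda^2)\le328\,n^3\Lambda^3<\frac b{2n}.$$
Hence fewer than half of all indices lie in an exposed light block of some level $0,\dots,n-1$.

*Every index lies in an exposed block.* Let $\{k\}=I_0\subset I_1\subset\dots\subset I_n$ be the blocks containing $k$. The $n$ sets $I_i\setminus I_{i-1}$ are disjoint, and $B_k\setminus\{k\}$ has at most $n-1$ elements. So $B_k$ misses $I_i\setminus I_{i-1}$ for some $i$. Then $I_{i-1}$ is an exposed child of $I_i$.

It follows that $\rho>1/2$ on $\mathcal E$. By (7), $\Pr(\mathcal E)\le1/4$. $\square$

# 3 Flexibility of the Bound

We consider three selection rules.

**Rule A (random scan).** Fix a probability measure $\mu$ on $T$ and $\varepsilon\in(0,1]$. Stop if $\mu(S_k)<\varepsilon$. Otherwise take $p_k=\mu(\,\cdot\mid S_k)$. If $\mu$ is uniform on an $N$-point grid and $\varepsilon=1/N$, this amounts to scanning the grid in a fresh random order and taking the first $\delta$-violated point.

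**Rule B (coarse-to-fine scan).** Fix grids $G_1,\dots,G_q\subset T$, each with at most $N$ points. Draw $t_k$ uniformly from $S_k\cap G_l$, where $G_l$ is the first grid that meets $S_k$. If no grid does, take any $t_k\in S_k$ with $v_k(t_k)\ge\frac12\max_Tv_k$. Stop only when $S_k$ is empty.

**Rule C (weighted sampling).** Fix an $N$-point grid $G$ and a nondecreasing function $\psi$ that is zero on $(-\infty,\delta]$ and positive on $(\delta,\infty)$. Stop if $S_k\cap G$ is empty. Otherwise draw $t\in G$ with probability proportional to $\psi(v_k(t))$.

Rule B with exact subproblem solutions includes the randomized "method 0-1" of [3]. Rule C includes all power weights, and exponential weights at any fixed temperature.

**Theorem 3.1** *Rules A, B and C are $\Theta$-balanced with, respectively,*
$$\Theta=1/\varepsilon,\qquad\Theta=(NM)^qM^{2+\log_2\Gamma},\qquad\Theta=(NM^3)^{\log_2\Gamma}.$$
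*Hence, for a feasible problem with $Q$ positive definite, their expected numbers of cuts are*
$$O\big(\log^{3n}(\Gamma/\varepsilon)\big),\qquad O\big((q\log(N\Gamma)+\log^2\Gamma)^{3n}\big),\qquad O\big((\log\Gamma\,\log(N\Gamma))^{3n}\big).$$
*The implied constants depend only on $n$. In particular, the last bound does not depend on $\psi$.*

**Proof**: Fix $s<k$ and put $D=\{t\in S_k:v_s(t)>4v_k(t)\}$. Then $D\subset S_s\cap S_k$, and the left side of (4) is $\tau_sp_k(D)$. Note that (4) is automatic if $\tau_s\le\tau_k/M$.

*Rule A.* Take $\tau_k=1/\mu(S_k)$. Then
$$\tau_sp_k(D)\le\tau_s\tau_k\,\mu(S_s\cap S_k)=\tau_kp_s(S_k).$$

*Rule B.* Let $l_k$ be the index of the grid used at step $k$, with $l_k=q+1$ if none is used. For $l_k\le q$, take
$$\tau_k=\frac{(NM)^{l_k}}{|S_k\cap G_{l_k}|}.$$
For $l_k=q+1$, put $m_k=\max_Tv_k\in(\delta,\Gamma\delta]$ and $i_k=\lceil\log_2(2\Gamma\delta/m_k)\rceil$, and take $\tau_k=(NM)^qM^{i_k}$. Here $1\le i_k\le2+\log_2\Gamma$. There are four cases.

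- If $l_s<l_k$, then $\tau_s\le\tau_k/M$.
- If $l_s>l_k$, then $G_{l_k}$ misses $S_s$, so $p_k(D)=0$.
- If $l_s=l_k\le q$, the computation for Rule A applies on that grid.
- Let $l_s=l_k=q+1$. If $i_s<i_k$, then $\tau_s\le\tau_k/M$. Otherwise $m_s<2m_k\le4v_k(t_k)$, so $p_k(D)=0$.

*Rule C.* Put $Z_k=\sum_{t\in G}\psi(v_k(t))$. Since $\psi$ is nondecreasing,

$$Z_k\,p_k(D)\le Z_s\,p_s(S_k).\tag{8}$$

The numbers $1/Z_k$ would thus satisfy (4), but their range depends on $\psi$. We compress that range. For integers $1\le i\le\log_2\Gamma$, let $\psi_i=\psi(2^i\delta)$, and define
$$\mathcal Z=\bigcup_i\,[\psi_i/M,\ NM^2\psi_i],\qquad\tau_k=\exp\int_{\mathcal Z\cap[Z_k,\infty)}\frac{dz}z .$$
Then $1\le\tau_k\le\Theta$.

If $Z_s\le Z_k$, then $\tau_s/\tau_k\le Z_k/Z_s$, and (4) follows from (8).

If $Z_s>Z_k$, then $\tau_s\le\tau_k$, so we may assume $p_k(D)>1/M$. Some $t\in D\cap G$ then has $\psi(v_k(t))\ge Z_k/(NM)$. Since $\delta<v_k(t)$ and $4v_k(t)<v_s(t)\le\Gamma\delta$, one of the numbers $2^i\delta$ lies between $v_k(t)$ and $v_s(t)$. For this $i$,
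$$Z_k/(NM)\le\psi_i\le Z_s.$$
The number $y=\max(\psi_i,Z_k)$ therefore lies in $[Z_k,Z_s]$, and $[y/M,My]\subset\mathcal Z$. If $[Z_k,Z_s]\subset[y/M,My]$, then $\tau_s/\tau_k=Z_k/Z_s$ and (8) applies. Otherwise $[Z_k,Z_s]$ contains $[y/M,y]$ or $[y,My]$, and so $\tau_s\le\tau_k/M$.

The bounds on the number of cuts follow from Theorem 2.4. $\square$

Rule B returns a point that violates no constraint by more than $\delta$. For Lipschitz data, Rule A gives a similar guarantee without any global search.

**Corollary 3.2** *Fix a feasible problem with $Q$ positive definite, $T=[0,1]^p$, and $a,g$ Lipschitz. For $\delta\le1/2$, apply Rule A to a sufficiently fine regular grid with $N=O(\delta^{-p})$ points. The expected number of cuts is $O(\log^{3n}(1/\delta))$. The output violates no constraint by more than $2\delta$, and it lies within $\delta/4$ of a point of $X$ with objective value at most $F^*$.*

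**Proof**: By (3), $\|\tilde x^k\|\le\|x^*\|+R+1$. So the functions $v_k$ have a Lipschitz constant independent of $k$ and $\delta$. A grid with $O(\delta^{-p})$ points therefore determines $\max_Tv_k$ to within $\delta$. Now use Theorem 3.1 and the inequality $F_k\le F^*$. $\square$

Since $\lambda$ enters the bounds only through a logarithm, singular $Q$ can be handled by regularization. This includes linear semi-infinite programs.

**Theorem 3.3** *Let $Q$ be positive semidefinite. Suppose that $(QSIP)$ has an optimal solution of norm at most $R_0$, where $R_0>0$, and that $F\ge F^*-H$ on $X$. Given $\Delta>0$, run the scheme with the objective $F(x)+\Delta\|x\|^2/R_0^2$. Then Theorems 2.4 and 3.1 hold with*
$$\Gamma=2+\frac{R_0}{\delta}\sqrt{1+H/\Delta},$$
*and $F(x^k)\le F^*+\Delta$ at every step.*

**Proof**: The new objective is strongly convex with $\lambda=2\Delta/R_0^2$. Its optimal value is at most $F^*+\Delta$, and its minimum over $X$ is at least $F^*-H$. So we may take $R=R_0\sqrt{1+H/\Delta}$. The value of each regularized subproblem is at least $F(x^k)$ and at most $F^*+\Delta$. $\square$

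# 4 Worst-Case Examples

The examples in this section have finite index sets. We first show that Theorem 3.1 fails under the dropping rule of [3], even for exact subproblem solutions and $Q=I$.

**Theorem 4.1** *Let $0<\delta\le1/32$ and $N=\lfloor1/(32\delta)\rfloor$. There is a feasible problem with $N$ constraints, $X=\mathbb R^6_+$, $Q=I$ and $R=1$ that has the following property. Start from its first constraint, solve all subproblems exactly, and drop constraints with zero multipliers. Then every rule that adds a $\delta$-violated constraint as long as one exists makes $N-1$ cuts.*

**Proof**: Write $x=(x_{[0]},x_{[1]},x_{[2]})$, with blocks in $\mathbb R^2$ indexed modulo $3$. Let $F(x)=\mathbf 1^Tx+\frac12\|x\|^2$. Put
$$\sigma=2\delta,\qquad h=4\sigma,\qquad s_k=kh,\qquad u_k=\sigma(1-s_k^2,\ s_k)^T,\qquad\beta_k=(\mathbf 1+u_k)^Tu_k .$$
For $0\le k\le N$ we have $s_k\le1/4$, $\|u_k\|\le\sigma$, and $\sigma\le\mathbf 1^Tu_k\le\beta_k\le2\sigma$. Let $y^k$ have block $k$ equal to $u_k$ and its other blocks zero.

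For $1\le k\le N$, constraint $k$ is a positive multiple, fixed below, of
$$C_k(x)=\beta_k-(\mathbf 1+u_k)^Tx_{[k]}-\mathbf 1^Tx_{[k+1]}+(1,\ 2s_{k-1})\,x_{[k-1]}\le0 .$$
The point with all three blocks equal to $(2\sigma,0)^T$ is feasible and has objective value below $1/2$. So $R=1$ is admissible.

We have $C_k(y^k)=0$, and $\nabla F(y^k)^T(x-y^k)\ge-C_k(x)$ for all $x\ge0$. Hence $y^k$ solves the subproblem with constraint $k$ alone. For $k\ge2$,
$$C_{k-1}(y^k)=\|u_{k-1}\|^2-\sigma h(1-s_k-s_{k-1})\le\sigma^2-\sigma h/2<0 .$$
So $y^k$ also solves the subproblem with constraints $k-1$ and $k$. Constraint $k-1$ is then dropped. Constraint $k$ is kept, since $y^k$ does not minimize $F$ on $X$.

Put $E_k=\beta_k+\sigma(1+s_{k-1}^2)\ge2\sigma$. If $l\equiv k-1\pmod 3$, then
$$C_k(y^l)=E_k-\sigma(s_l-s_{k-1})^2 .$$
For all other $l$, we have $C_k(y^l)\le\beta_k-\mathbf 1^Tu_l\le\sigma$. Thus $C_k(y^l)>E_k-\sigma h^2$ exactly when $l=k-1$.

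Multiply $C_k$ by $\delta/(E_k-\sigma h^2)$. This factor is at most $8/31$, and $\|\nabla C_k\|\le3$, so the scaled normals have norm below $1$. For $l<N$, the only $\delta$-violated constraint at $y^l$ is now constraint $l+1$, and there is none at $y^N$. The method therefore visits $y^1,\dots,y^N$. $\square$

The random order is also essential. So is an objective tolerance of order $\delta^2$, in the sense that it cannot be replaced by $\delta^{2-\gamma}$ for any $\gamma>0$.

**Proposition 4.2** *Let $F(x)=\frac12\|x\|^2$ and $X=\mathbb R^n_+$, and keep all cuts.*

*(i) For $n=1$ and $R=1$, an ascending scan with exact subproblem solutions can make $\lfloor1/(2\delta)\rfloor$ cuts.*

*(ii) Let $n=2$ and $\Delta\ge4\delta^2$. If Step 1 accepts any feasible $\Delta$-optimal point, then there is a problem with $N=\Omega(\Delta^{1/4}\delta^{-1/2})$ constraints on which every rule that runs until $S_k$ is empty can be made to add all $N$.*

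**Proof**: For (i), take the constraints $x\ge2\delta i$ for $1\le i\le\lfloor1/(2\delta)\rfloor$. The scan adds them one at a time.

For (ii), put $r=\sqrt\Delta$. Choose $N=\Omega(\sqrt{r/\delta})$ unit vectors $d_i\ge0$ with $d_i^Td_j\le1-2\delta/r$ for $i\ne j$. Take the constraints $d_i^Tx\le r-2\delta$. Every subproblem has optimal value $0$. The point $\tilde x^k=rd_k$ has value $\Delta/2$, violates constraint $k$ by $2\delta$, and satisfies all the others. $\square$

Finally, the exponent in Theorem 3.1 must grow linearly with $n$. The construction is a lexicographic counter, in the spirit of Milatz's lower bound [9], arranged to work with a threshold and with all cuts kept.

**Theorem 4.3** *Fix $n=2d$. For every integer $L\ge2$ there are a threshold $\delta$ and a feasible problem with $Q$ positive definite, $X$ polyhedral, and $N$ constraints, such that $\log(N\Gamma)=O(L)$ and the random scan with exact subproblem solutions makes at least $(L/2)^d$ cuts in expectation.*

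**Proof**: Use variables $z=(x_j,y_j)_{j\le d}$, and put $q_i(x,y)=y-2ix+i^2$. Let $X$ be given by $z\ge0$ and
$$q_i(x_j,y_j)\ge|x_j-i|\qquad(0\le i\le L,\ 1\le j\le d).$$
For each string $(i_1,\dots,i_j)\in\{1,\dots,L\}^j$ with $1\le j\le d$, include $2^{Lj-i_j}$ copies of the constraint
$$x_j\ge i_j-L\sum_{l<j}q_{i_l}(x_l,y_l).$$
Divide these constraints by $3dL^2$, and let $\delta=1/(4dL^2)$. With $W=4L^2+1$ and $\lambda=W^{-d}/(16dL^3)$, put
$$F(z)=\sum_jW^{-j}y_j+\frac\lambda2\|z\|^2.$$
The point with $(x_j,y_j)=(L,L^2)$ for all $j$ is feasible. It follows that $\log(N\Gamma)=O(L)$ for fixed $d$.

Given a set of cuts, define $\xi_j$ successively as the largest $i$ for which $(\xi_1,\dots,\xi_{j-1},i)$ is a cut, or as $0$ if there is none. We claim that $z^*=(\xi_j,\xi_j^2)_{j\le d}$ solves the subproblem.

It is feasible, because a cut whose prefix differs from that of $\xi$ has nonpositive right side at $z^*$. For any feasible $z$, put $D_j=q_{\xi_j}(x_j,y_j)\ge|x_j-\xi_j|$. Then $x_j\ge\xi_j-L\sum_{l<j}D_l$, so
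$$y_j-\xi_j^2=D_j+2\xi_j(x_j-\xi_j)\ge D_j-2L^2\sum_{l<j}D_l .$$
Also $\|z-z^*\|\le4L\sum_jD_j$ and $\|z^*\|\le2dL^2$. Therefore
$$\sum_jW^{-j}(y_j-\xi_j^2)\ge\frac{W^{-d}}2\sum_jD_j\ge\lambda\|z^*\|\,\|z-z^*\| ,$$
which gives $F(z)\ge F(z^*)$.

The $\delta$-violated constraints at $z^*$ are exactly the strings $(\xi_1,\dots,\xi_{j-1},i)$ with $i>\xi_j$. Consider the first moment at which $\xi$ begins with a given string $\alpha$ of length $j-1$, possibly empty. No extension of $\alpha$ has yet been added. Fix $i$, and let $\mathcal C$ consist of the strings $(\alpha,i')$ with $i'\ge i$ and the currently violated strings of length less than $j$.

All members of $\mathcal C$ remain violated until one of them is drawn. Their multiplicities are distinct powers of two, and that of $(\alpha,i)$ is the largest. So $(\alpha,i)$ is drawn first with probability at least $1/2$. By induction, each of the $L^d$ strings of length $d$ becomes a cut with probability at least $2^{-d}$. $\square$

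# 5 Concluding Remarks

1. In fixed dimension, threshold cuts found in random order can be combined with sufficiently accurate inexact solutions at a polylogarithmic cost in iterations. Dropping all inactive constraints can make that cost polynomial.

2. The proof of Theorem 2.4 uses only the continuity and strong convexity of $F$. It therefore holds for nonquadratic and nonsmooth strongly convex objectives as well.

3. The bounds are asymptotic. At the sizes tested in [3], the constant in Theorem 2.4 is too large to improve on the elementary bound $M$. For the random scan, the best exponent of $\log(N\Gamma)$ lies between $\lfloor n/2\rfloor$ and $3n$, and we have not determined it. Nor do we treat singular $Q$ without regularization.
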